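\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\op}{\mathord{\bigcirc}}
\newcommand{\lit}{\mathrm{lit}}
\newcommand{\LE}{\mathsf{E}}
\newcommand{\LM}{\mathsf{M}}
\newcommand{\LMN}{\mathsf{MN}}
\newcommand{\LMC}{\mathsf{MC}}
\newcommand{\LED}{\mathsf{E}_{\Delta}}

\begin{document}
\title{Uniform Lyndon Interpolation without Deductive Interpolation in Non-normal Modal Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, it is shown that uniform Lyndon interpolation does not imply deductive interpolation in monotone modal logics. Consider axioms $\Box up\to\Box vp$, where $u$ and $v$ are distinct words over $\{\Box,\Diamond\}$. Every extension of $\LM$ or $\LMN$ by such axioms has uniform Lyndon interpolation. However, the extension by one such axiom has deductive interpolation, or amalgamation, exactly when $u$ or $v$ is empty. Moreover, the decidable logic $\LM+(\Box\Box p\to\Box\Diamond p)$ lacks the deductive Beth property. This answers negatively the open question whether Craig interpolation implies superamalgamation for monotone logics. It is also proved that uniform interpolation and Lyndon interpolation together imply uniform Lyndon interpolation in every monotone logic, but not in a certain extension of $\LE$ by one axiom.\\

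\noindent\textbf{keywords.} non-normal modal logics, uniform Lyndon interpolation, deductive interpolation, amalgamation, Beth definability.
\end{abstract}

\section{Introduction}
The Craig interpolation property (CIP) has two classical refinements. Uniform interpolation (UIP) asks for one interpolant that serves all conclusions in a given vocabulary, and Lyndon interpolation (LIP) asks that the polarities of the variables be respected. Kurahashi \cite{Kurahashi} merged them into uniform Lyndon interpolation (ULIP) and established it for $\mathsf K$, $\mathsf{GL}$ and other normal logics. Among non-normal logics, UIP was proved for the monotone logic $\LM$ by Santocanale and Venema \cite{SV}, and for a range of rank-one logics by Seifan, Schr\"oder and Pattinson \cite{SSP}. Akbar Tabatabai, Iemhoff and Jalali \cite{AIJ} then obtained ULIP for $\LE$, $\LM$, $\LMN$, $\LMC$ and several related modal and conditional logics. They also proved, for arbitrary modal and conditional logics, that ULIP implies UIP and LIP \cite[Theorem 2.6]{AIJ}.

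In this paper we ask how far this last theorem can be improved. Can its conclusion be strengthened, and can it be reversed?

The first question concerns reasoning from assumptions. All the properties above speak about provable implications only. In a normal logic this is no real restriction. By Maksimova's theorem \cite{Maksimova}, CIP is then equivalent to the superamalgamation property of the algebras of the logic, and the latter yields interpolation and Beth definability for derivations from assumptions. Madar\'asz \cite{Madarasz} extended the equivalence to all logics containing $\LMC$. Whether it holds for weaker logics, in particular for all monotone ones, is a question that appears in Hansen's thesis \cite[p.~110]{Hansen}. Dvorkin \cite[Section 2.2]{DvorkinAmalg} recently recorded it as still unsettled. He characterized LIP for normal logics by a strengthening of superamalgamation, and left open whether that characterization extends to non-normal logics.

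We answer both questions in the negative, with the hypothesis strengthened to ULIP and the conclusion weakened to deductive interpolation. One of our examples is simply
\[
\LM+(\Box\Box p\to\Box\Box\Box p).
\]
More generally, let $u\neq v$ be words over $\{\Box,\Diamond\}$. The extension of $\LM$ or $\LMN$ by $\Box up\to\Box vp$ always has ULIP, while it has deductive interpolation, amalgamation or superamalgamation if and only if $u$ or $v$ is empty (Corollary~\ref{cor:dichotomy}). For $u=\Box$ and $v=\Diamond$, the deductive Beth property fails as well (Theorem~\ref{thm:beth}). Thus, in Madar\'asz's theorem, $\LMC$ cannot be replaced by $\LM$ or $\LMN$.

The second question, whether UIP and LIP imply ULIP, goes back to \cite{Kurahashi}, where it is shown that LIP suffices in locally tabular logics. Here the boundary lies one step lower. We prove that the implication holds in all monotone logics (Theorem~\ref{thm:converse}) and fails in the extension of $\LE$ by
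\[
\Box p\wedge\Box\neg p\to\Box\Box p\wedge\Box\neg\Box p
\]
(Theorems~\ref{thm:EDpos} and~\ref{thm:EDneg}). This example exploits a feature of the setting of \cite{AIJ}: an occurrence of $p$ under $\Box$ counts as positive even when $\Box$ is not monotone.

The closest earlier positive results are the following. Dvorkin \cite{DvorkinMon,DvorkinAmalg} proved LIP for the extensions of $\LM$ by closed formulas and axioms $\alpha(p)\to\Diamond p$ with $\alpha$ positive. Up to duality, this covers LIP for a single one of our axioms when $u$ or $v$ is empty. His method produces amalgams, so it cannot apply to our counterexamples. Sato \cite{Sato} studied ULIP for a reduction principle over the pure logic of necessitation, which lacks the replacement rule. Our interpolants, like those for $\LM$ in \cite{SV,AIJ}, are obtained by moving the quantifier inside the modal operators. The additional difficulty is that our axioms may change modal depth, and we have no terminating calculus on which to carry out an induction.

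Section~\ref{sec:prel} fixes the logics and the properties. Section~\ref{sec:pos} contains the interpolation theorems, and Section~\ref{sec:neg} the counterexamples.

\section{Preliminaries}\label{sec:prel}
A \emph{literal} is a variable or a negated variable. Formulas are built from literals, $\bot$ and $\top$ by $\wedge$, $\vee$, $\Box$ and $\Diamond$. Negation is defined by the De Morgan laws, $\neg\Box\phi=\Diamond\neg\phi$ and $\neg\Diamond\phi=\Box\neg\phi$, while $\to$ and $\leftrightarrow$ are abbreviations. We write $V(\phi)$ and $\lit(\phi)$ for the variables and the literals of $\phi$. Thus $p$ occurs positively in $\phi$ iff $p\in\lit(\phi)$, and negatively iff $\neg p\in\lit(\phi)$. The \emph{depth} of a formula is its modal depth. The symbol $\op$ stands for $\Box$ or $\Diamond$, and $u,v,w$ are possibly empty words over these two letters. The length of $w$ is $|w|$, and $\bar w$ results from $w$ by interchanging the letters. Hence $\neg w\phi=\bar w\neg\phi$.

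An \emph{atom} is a variable or a formula $\Box\phi$. A \emph{prime} is an atom or the negation of an atom. An \emph{assignment} gives arbitrary truth values to the atoms, and tautologies are the formulas true under all assignments. Every $\phi$ is a combination, by $\wedge,\vee,\bot,\top$, of the set $P(\phi)$ of primes that occur in it outside the scope of modal operators. A set $C\subseteq P(\phi)$ \emph{supports} $\phi$ if this combination is true when exactly the members of $C$ are counted as true. So $\phi$ is tautologically equivalent to the disjunction of all $\bigwedge C$ such that $C$ supports $\phi$.

\subsection{Logics and interpolation}
A \emph{logic} is a set of formulas that contains the tautologies and is closed under substitution, modus ponens and the rule $(E)$ below. The least logic is $\LE$, and $L+\Sigma$ is the least logic containing $L$ and $\Sigma$. We use
\begin{gather*}
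\LM=\LE+(\Box(p\wedge q)\to\Box p\wedge\Box q),\qquad \LMN=\LM+\Box\top,\\
\LMC=\LM+(\Box p\wedge\Box q\to\Box(p\wedge q)).
\end{gather*}
A logic is \emph{monotone} if it contains $\LM$, or equivalently, if it is closed under the rule $(Mon)$. It is then closed under the same rule for $\Diamond$.
\[
\frac{\phi\leftrightarrow\psi}{\Box\phi\leftrightarrow\Box\psi}\ (E)
\qquad\qquad
\frac{\phi\to\psi}{\Box\phi\to\Box\psi}\ (Mon)
\]
By $(R_{u,v})$ we denote the \emph{reduction principle} $\Box up\to\Box vp$. Note that both of its sides begin with $\Box$. Finally, put $\Delta\phi=\Box\phi\wedge\Box\neg\phi$ and
\[
\LED=\LE+(\Delta p\to\Delta\Box p).
\]

\begin{definition}
Let $L$ be a logic.
\begin{itemize}
\item $L$ has \emph{LIP} if, whenever $L\vdash\phi\to\psi$, there is $\theta$ with $\lit(\theta)\subseteq\lit(\phi)\cap\lit(\psi)$ such that $L\vdash\phi\to\theta$ and $L\vdash\theta\to\psi$.
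\item $L$ has \emph{ULIP} if for every $\phi$ and every literal $\ell$ there is $\theta$ with $\lit(\theta)\subseteq\lit(\phi)\setminus\{\ell\}$ such that $L\vdash\phi\to\theta$, and $L\vdash\theta\to\psi$ whenever $L\vdash\phi\to\psi$ and $\ell\notin\lit(\psi)$.
\end{itemize}
\emph{CIP} and \emph{UIP} are defined in the same way, with variables in place of literals and $V$ in place of $\lit$.
\end{definition}

The definition in \cite{AIJ} also requires universal interpolants. These are obtained from the existential ones above by negation.

\subsection{Assumptions and algebras}
We write $\phi\vdash_L\psi$ if $\psi$ can be derived from $L\cup\{\phi\}$ by modus ponens and $(E)$. If $L$ is monotone, $(Mon)$ is available in such derivations, for both operators.

An \emph{$L$-algebra} is a Boolean algebra with a unary operation $\Box$ in which every theorem of $L$ has value $1$ under every valuation. If $\phi\vdash_L\psi$, then every valuation in an $L$-algebra that gives $\phi$ the value $1$ does the same for $\psi$.

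\begin{definition}
Let $L$ be a logic.
\begin{itemize}
\item $L$ has \emph{deductive interpolation (DIP)} if, whenever $\phi\vdash_L\psi$, there is $\theta$ with $V(\theta)\subseteq V(\phi)\cap V(\psi)$, $\phi\vdash_L\theta$ and $\theta\vdash_L\psi$.
\item $L$ has the \emph{deductive Beth property} if, whenever $\delta(p,\vec q\,)\wedge\delta(p',\vec q\,)\vdash_L p\leftrightarrow p'$ for a fresh $p'$, there is $\theta(\vec q\,)$ with $\delta(p,\vec q\,)\vdash_L p\leftrightarrow\theta(\vec q\,)$.
\item $L$ has \emph{amalgamation (AP)} if any $L$-algebras $A_1,A_2$ with a common subalgebra $A_0$ have embeddings $g_1,g_2$ into one $L$-algebra that agree on $A_0$. It has \emph{superamalgamation (SupAP)} if these can be chosen so that, for $\{i,j\}=\{1,2\}$, $g_i(a)\le g_j(b)$ implies $a\le c$ and $c\le b$ for some $c\in A_0$.
\end{itemize}
\end{definition}

The next fact is standard. We include the proof since no deduction theorem is available.

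\begin{lemma}\label{lem:APDIP}
If $L$ has AP, then it has DIP.
\end{lemma}
\begin{proof}
Suppose $\phi\vdash_L\psi$, and let $\Theta$ be the set of formulas $\theta$ in the common variables with $\phi\vdash_L\theta$. Let $A_1$ be the algebra of formulas over $V(\phi)$ modulo equivalence derivable from $\phi$. Let $A_2$ be that of formulas over $V(\psi)$ modulo equivalence derivable from a member of $\Theta$. The two congruences coincide on formulas in the common variables, which therefore give a common subalgebra. In an amalgam, $\phi$ has value $1$, and hence so does $\psi$. Thus $\psi=1$ in $A_2$, which means that $\theta\vdash_L\psi$ for some $\theta\in\Theta$.
\end{proof}

\section{Uniform and Lyndon Interpolation}\label{sec:pos}
In this section, we first prove ULIP for the extensions of $\LM$ and $\LMN$ by principles $(R_{u,v})$. Then we show that UIP and LIP imply ULIP in monotone logics. Finally, we prove UIP and LIP for $\LED$.

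\subsection{Reduction principles over $\LM$ and $\LMN$}

\begin{theorem}\label{thm:ulip}
For every set $\Sigma$ of principles $(R_{u,v})$, the logics $\LM+\Sigma$ and $\LMN+\Sigma$ have ULIP.
\end{theorem}

The strategy is to take a disjunctive normal form, discard the contradictory disjuncts, and eliminate the literal from each prime separately. To justify this by induction on derivations, we only recognize contradictions that come from implications which survive the elimination. It will turn out that all theorems follow from such implications.

\begin{proof}
Let $L$ be one of the two logics and fix a literal $\ell$. We define a formula $a^\sharp$ for every prime $a$, a relation $\sqsubseteq$ on atoms, and a formula $\phi^*$ for every $\phi$, by simultaneous recursion on depth.
\begin{itemize}
\item $\ell^\sharp=\top$, $a^\sharp=a$ for every other literal $a$, and $(\op\phi)^\sharp=\op(\phi^*)$.
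\item $a\sqsubseteq b$ iff $L$ proves all of
\[
a\to b,\qquad a^\sharp\to b^\sharp,\qquad(\neg b)^\sharp\to(\neg a)^\sharp .
\]
\item A set of primes is \emph{coherent} if it contains no pair $a,\neg b$ with $a\sqsubseteq b$. We put
\[
\phi^*=\bigvee\Big\{\bigwedge_{a\in C}a^\sharp\ :\ C\subseteq P(\phi)\text{ is coherent and supports }\phi\Big\}.
\]
\end{itemize}
The definition of $\phi^*$ refers to $\psi^*$ only for $\psi$ of smaller depth, so the recursion is well-founded. The relation $\sqsubseteq$ is reflexive and transitive, and incoherent sets are $L$-inconsistent. Induction on depth, using $(Mon)$, gives:
\begin{enumerate}
\item[(1)] $\lit(\phi^*)\subseteq\lit(\phi)\setminus\{\ell\}$;
\item[(2)] $L\vdash a\to a^\sharp$ for every prime $a$, and $L\vdash\phi\to\phi^*$;
\item[(3)] if $\ell\notin\lit(\phi)$, then $L\vdash\phi^*\to\phi$.
\end{enumerate}
A singleton is always coherent, so $(\op\phi)^*=\op(\phi^*)$. Therefore:
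\begin{enumerate}
\item[(4)] $(w\phi)^*=w(\phi^*)$ for every word $w$.
\end{enumerate}
Let $\Theta$ consist of the implications $a\to b$ with $a\sqsubseteq b$, together with $\Box\top$ in the case of $\LMN+\Sigma$. Let $T$ be the set of tautological consequences of $\Theta$. Clearly $T\subseteq L$.

\medskip\noindent\emph{Claim 1. If $\phi\to\psi\in T$, then $L\vdash\phi^*\to\psi^*$.}

Let $X$ be a maximal $L$-consistent set containing $\phi^*$. Choose a coherent $C$ that supports $\phi$ and has $a^\sharp\in X$ for all $a\in C$. Define an assignment $s$ by declaring an atom $b$ true iff
\[
\text{there is an atom }a\sqsubseteq b\text{ with }a\in C\text{ or }(\neg a)^\sharp\notin X.
\]
We check three properties of $s$.

First, $s$ satisfies $\Theta$. The implications hold by transitivity. If $\Box\top\in\Theta$, then $(\neg\Box\top)^\sharp=\Diamond\bot\notin X$, so $\Box\top$ is true.

Second, $s$ satisfies $C$. The atoms in $C$ are true by reflexivity. Let $\neg b\in C$, where $b$ is an atom, and let $a\sqsubseteq b$. Then $a\notin C$ by coherence, and $(\neg a)^\sharp\in X$ because $(\neg b)^\sharp\in X$. Hence $b$ is false.

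Third, $c^\sharp\in X$ for every prime $c$ true under $s$. If an atom $b$ is false, then $(\neg b)^\sharp\in X$ by reflexivity. Suppose $b$ is true, with witness $a$. By (2), $L\vdash a^\sharp\vee(\neg a)^\sharp$, so either alternative gives $a^\sharp\in X$. As $a\sqsubseteq b$, we get $b^\sharp\in X$.

By the first two properties, $\phi$ and $\psi$ are true under $s$. So the set $D$ of true members of $P(\psi)$ supports $\psi$, and it is coherent since $s$ satisfies $\Theta$. By the third property, the disjunct of $\psi^*$ given by $D$ is in $X$. This proves the claim.

\medskip\noindent\emph{Claim 2. $T=L$.}

The logic $L$ is generated by modus ponens and $(Mon)$ from the tautologies, the substitution instances of $\Sigma$ and, in the case of $\LMN+\Sigma$, the formula $\Box\top$. Only the instances of $\Sigma$ and the rule $(Mon)$ need attention.

Let $a=\Box u\chi$ and $b=\Box v\chi$, where $(R_{u,v})\in\Sigma$. By (4), $a^\sharp\to b^\sharp$ is the instance $\Box u(\chi^*)\to\Box v(\chi^*)$. Put $\eta=\neg((\neg\chi)^*)$. Again by (4),
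\[
(\neg b)^\sharp=\Diamond\bar v((\neg\chi)^*)=\neg\Box v\eta
\quad\text{and}\quad
(\neg a)^\sharp=\neg\Box u\eta .
\]
So $(\neg b)^\sharp\to(\neg a)^\sharp$ is the contrapositive of another instance. Hence $a\sqsubseteq b$, and $a\to b\in T$.

Now let $\phi\to\psi\in T$. Then also $\neg\psi\to\neg\phi\in T$. By Claim 1, $L$ proves $\phi^*\to\psi^*$ and $(\neg\psi)^*\to(\neg\phi)^*$, in addition to $\phi\to\psi$. Monotonicity gives $\Box\phi\sqsubseteq\Box\psi$, so $\Box\phi\to\Box\psi\in T$. This proves the claim.

\medskip
Finally, suppose $L\vdash\phi\to\psi$ and $\ell\notin\lit(\psi)$. The claims give $L\vdash\phi^*\to\psi^*$, and so $L\vdash\phi^*\to\psi$ by (3). Together with (1) and (2), this shows that $\phi^*$ is the required interpolant.
\end{proof}

\begin{remark}\label{rem:dec}
If $L$ is decidable, then $\phi^*$ is computable. This is the case for $L=\LM+(\Box\Box p\to\Box\Diamond p)$. To see this, let $\phi^{(d)}$ result from $\phi$ by erasing each modal operator that lies in the scope of at least $d$ others. This operation preserves tautologies. It turns an instance of the axiom into another instance if $d\geq2$, and into a tautology otherwise. Induction on derivations, for all $d$ simultaneously, shows that if $L\vdash\phi$, then $\phi^{(d)}$ has a derivation by modus ponens and $(Mon)$ in which all formulas have depth at most $d$. Hence a theorem of depth $d$ has such a derivation, and by substitution, one in its own variables. Modulo $\LM$-equivalence, which is decidable, the formulas that can occur in it form a finite, effectively given set. So the derivable ones can be computed.
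\end{remark}

\subsection{Monotone logics with UIP and LIP}

\begin{theorem}\label{thm:converse}
A monotone logic has ULIP iff it has both UIP and LIP.
\end{theorem}
\begin{proof}
From left to right, this is \cite[Theorem 2.6]{AIJ}. Let $L$ be monotone with UIP and LIP. We eliminate the literal $\neg p$ from $\phi$; the case of $p$ follows by substituting $\neg p$ for $p$.

Take a fresh variable $r$. Obtain $\phi'$ from $\phi$ by replacing the literal $p$ by $p\wedge r$ and the literal $\neg p$ by $\neg r$. Let $\eta$ be the uniform interpolant of $\phi'$ for the variable $r$, and let $\theta$ be a Lyndon interpolant of $\phi'\to\eta$. Then $r\notin V(\theta)$, and hence $\lit(\theta)\subseteq\lit(\phi)\setminus\{\neg p\}$. Substituting $p$ for $r$ in $\phi'\to\theta$ gives $L\vdash\phi\to\theta$.

Suppose $L\vdash\phi\to\psi$ and $\neg p\notin\lit(\psi)$. As $r$ occurs in neither $\phi$ nor $\theta$, we may assume by renaming that $r\notin V(\psi)$. Then $L$ proves
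\[
\phi'\to\phi[p\wedge r/p],\qquad \phi[p\wedge r/p]\to\psi[p\wedge r/p],\qquad\psi[p\wedge r/p]\to\psi .
\]
The middle implication is a substitution instance. The other two follow by monotonicity from $\neg r\to\neg(p\wedge r)$ and $p\wedge r\to p$, respectively. Hence $L\vdash\eta\to\psi$, and so $L\vdash\theta\to\psi$.
\end{proof}

\subsection{The logic $\LED$}\label{sec:ED}
The logic $\LED$ is consistent, since it is valid in the two-element algebra with $\Box$ the identity. Let $F$ be its Lindenbaum algebra. We use formulas also to denote their classes in $F$, and call the ultrafilters of $F$ \emph{points}. For a set $\tau$ of literals, $F_\tau$ is the set of classes of formulas $\phi$ with $\lit(\phi)\subseteq\tau$, and $F^d_\tau$ is the set of classes of such formulas of depth at most $d$.

A point $s$ is determined by the variables it contains and the set $N=\{a\in F:\Box a\in s\}$.

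\begin{lemma}\label{lem:points}
A set of variables and a set $N\subseteq F$ arise from a point iff
\begin{equation}\label{eq:N}
a,\neg a\in N\quad\text{implies}\quad\Box a,\neg\Box a\in N.\tag{$\dagger$}
\end{equation}
\end{lemma}
\begin{proof}
The axiom makes \eqref{eq:N} necessary. Conversely, consider the assignment that makes exactly the given variables true, and makes $\Box\phi$ true iff $\phi\in N$. It satisfies the instances of the axiom by \eqref{eq:N}. It satisfies $\Box\phi\leftrightarrow\Box\psi$ whenever $\LED\vdash\phi\leftrightarrow\psi$. Hence it satisfies all theorems, and so defines a point.
\end{proof}

\begin{lemma}\label{lem:cancel}
If $\op a\in F^d_\tau$, then $d\geq1$ and $a\in F_\tau^{d-1}$. If $\op a=\op' b$, then $\op=\op'$ and $a=b$.
\end{lemma}
\begin{proof}
By taking negations, we may assume $\op=\Box$. Consider two points with the same variables, one with $N=\varnothing$ and one with $N=\{a\}$. They exist by Lemma~\ref{lem:points}. In passing from the first to the second, $\Box a$ turns from false to true, and the only primes that do so are the formulas $\Box\psi$ with $\psi$ in the class $a$. So for every formula $\phi$ in the class $\Box a$, the set $P(\phi)$ contains such a prime. Both statements follow.
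\end{proof}

Call $c\in F$ a \emph{root} if it is not of the form $\op a$. Negations of roots are roots. By Lemma~\ref{lem:cancel}, literals are roots, every element of $F$ is $wc$ for a unique word $w$ and root $c$, and
\begin{equation}\label{eq:root}
wc\in F_\tau^d\quad\text{implies}\quad |w|\le d\ \text{ and }\ c\in F_\tau^{d-|w|}.\tag{$\ddagger$}
\end{equation}
A \emph{cone} is either the singleton of a literal or a set
\[
K_c=\{wc: w\text{ is non-empty}\},\qquad c\text{ a root}.
\]
Every prime lies in exactly one cone. The negations of the members of a cone $K$ form a different cone $\neg K$, and $\neg K_c=K_{\neg c}$.

\begin{lemma}\label{lem:glue}
\begin{description}
\item[$(i)$] If a point is chosen for each pair $\{K,\neg K\}$ of cones, then some point agrees with the chosen one on $K\cup\neg K$, for every pair.
\item[$(ii)$] Every cone is contained in some point.
\end{description}
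\end{lemma}
\begin{proof}
For $(i)$, the blocks $B_c=\{c,\neg c\}\cup K_c\cup K_{\neg c}$ partition $F$ and are closed under $\neg$ and $\Box$. So $N$ satisfies \eqref{eq:N} iff each $N\cap B_c$ does. Moreover, $K_c\cup K_{\neg c}$ consists of the elements $\Box a$ with $a\in B_c$ and their negations. Thus we can copy each $N\cap B_c$, and the value of each variable, from the point chosen for the corresponding pair.

Part $(ii)$ is clear for literals. For $K_c$, take $N=\{c\}\cup K_c$. It contains no pair $a,\neg a$, so \eqref{eq:N} holds, and both $\Box a$ and $\Diamond a$ are true for every $a\in N$.
\end{proof}

\begin{theorem}\label{thm:EDpos}
The logic $\LED$ has UIP and LIP.
\end{theorem}
\begin{proof}
For UIP, fix $\phi$ and $p$. Call a cone \emph{$p$-free} if one of its members is the class of a formula without $p$. By \eqref{eq:root}, all of its members then are, and the opposite cone is $p$-free too. For a prime $a$ in a $p$-free cone put $a^\flat=a[\bot/p]$, which is equivalent to $a$. For the other primes put $a^\flat=\top$. Define
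\[
\theta=\bigvee\Big\{\bigwedge_{a\in C}a^\flat\ :\ C\subseteq P(\phi)\text{ is $\LED$-consistent and supports }\phi\Big\}.
\]
Then $V(\theta)\subseteq V(\phi)\setminus\{p\}$ and $\phi\le\theta$ in $F$. Suppose $\phi\le\psi$ and $p\notin V(\psi)$. Let $t$ be a point containing the disjunct of $\theta$ given by $C$, and let $s$ be a point containing $C$. By Lemma~\ref{lem:glue}, some point agrees with $t$ on the $p$-free cones and with $s$ on the others. It contains $C$, hence $\phi$, and hence $\psi$. As the members of $P(\psi)$ lie in $p$-free cones, $\psi\in t$. Therefore $\theta\le\psi$.

For LIP, suppose $\phi\le\psi$ and put $\tau=\lit(\phi)\cap\lit(\psi)$. We use induction on the maximum $d$ of the depths of $\phi$ and $\psi$. Let $\mathcal K_\phi$ and $\mathcal K_\psi$ be the sets of cones that meet $P(\phi)$ and $P(\psi)$, respectively.

Every cone in $\mathcal K_\phi\cap\mathcal K_\psi$ is contained in $F_\tau$. This is clear for literals. For $K_c$, we have $c\in F^{d-1}_{\lit(\phi)}\cap F^{d-1}_{\lit(\psi)}$ by \eqref{eq:root}. The induction hypothesis, applied to the implication between the two representatives of $c$, gives $c\in F_\tau$ and so $K_c\subseteq F_\tau$.

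Assume that there is no interpolant. As $F_\tau$ is a bounded sublattice of $F$, some point $t$ contains $\neg\psi$ and all $\theta\in F_\tau$ above $\phi$. For the same reason, some point $s$ contains $\phi$ and no member of $F_\tau\setminus t$. Thus $s\cap F_\tau\subseteq t$. For each pair $\Pi=\{K,\neg K\}$, choose a point as follows (compare the case distinction for variables in \cite[Lemma 2.1]{DvorkinAmalg}).
\begin{itemize}
\item If $\Pi\cap\mathcal K_\phi\subseteq\mathcal K_\psi$, choose $t$.
\item Otherwise, if $\Pi\cap\mathcal K_\psi\subseteq\mathcal K_\phi$, choose $s$.
\item In the remaining case, we may name the cones so that $\Pi\cap\mathcal K_\phi=\{K\}$ and $\Pi\cap\mathcal K_\psi=\{\neg K\}$. Choose a point containing $K$.
\end{itemize}
Let $s'$ be the point given by Lemma~\ref{lem:glue}. In all cases, $s\cap K\subseteq s'$ for $K\in\mathcal K_\phi$, and $s'\cap K\subseteq t$ for $K\in\mathcal K_\psi$. The first inclusion gives $\phi\in s'$, so $\psi\in s'$. The second then gives $\psi\in t$, a contradiction.
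\end{proof}

\section{Negative Results}\label{sec:neg}
In this section, we show that DIP fails for the principles $(R_{u,v})$ with $u\ne v$ both non-empty, that the deductive Beth property fails for $(R_{\Box,\Diamond})$, and that $\LED$ lacks ULIP. The first two proofs use finite algebras of sets. We identify a set with its characteristic function.

\subsection{Deductive interpolation and amalgamation}
For $m\geq1$, let $\mathsf R_m$ be the extension of $\LM$ by $\Box\top$, $\Diamond\top$ and all $(R_{w,w'})$ with $|w|,|w'|\geq m$.

\begin{theorem}\label{thm:dip}
Let $u\neq v$ be non-empty words and $m=\min(|u|,|v|)$. No logic $L$ with $\LM+(R_{u,v})\subseteq L\subseteq\mathsf R_m$ has DIP or AP.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:APDIP}, it suffices to refute DIP. Interchanging $\Box$ and $\Diamond$ in all formulas maps logics to logics and preserves DIP. By contraposition, it maps $\LM+(R_{u,v})$ to $\LM+(R_{v,u})$, and $\mathsf R_m$ to itself. So we may assume $m=|u|\le|v|$. Set
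\begin{align*}
\phi&=\big(x\to u(q\wedge p)\big)\wedge\big(v(\neg q\vee p)\to y\big),\\
\psi&=\Box\big(x\vee u(\neg q\wedge r)\big)\to\Box\big(y\wedge v(q\vee r)\big).
\end{align*}
The common variables are $q$, $x$ and $y$.

First, we show $\phi\vdash_L\psi$. Let $\chi=(q\wedge p)\vee(\neg q\wedge r)$. Each of $q\wedge p$ and $\neg q\wedge r$ implies $\chi$, and $\chi$ implies each of $\neg q\vee p$ and $q\vee r$. So from $\phi$ we derive
\[
x\vee u(\neg q\wedge r)\to u\chi\qquad\text{and}\qquad v\chi\to y\wedge v(q\vee r).
\]
Applying $(Mon)$ to both and using $\Box u\chi\to\Box v\chi$, we obtain $\psi$.

Next, we construct the algebras. Write $u=\op_m\cdots\op_1$. For $i=1,2$, let $W_i=\{z_i,t_{i,0},\dots,t_{i,m}\}$, and let $W$ be the disjoint union of $W_1$, $W_2$ and $\{\rho\}$. For $X\subseteq W$ and $1\le k\le m$, define
\begin{align*}
(\Box X)(z_i)&=(\Box X)(t_{i,0})=X(z_i),\\
(\Box X)(t_{i,k})&=\begin{cases}X(t_{i,k-1})\vee X(z_i)&\text{if }\op_k=\Box,\\ X(t_{i,k-1})\wedge X(z_i)&\text{if }\op_k=\Diamond,\end{cases}\\
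(\Box X)(\rho)&=X(z_1)\vee X(z_2)\vee\big(X(t_{1,m})\wedge X(t_{2,m})\big).
\end{align*}
This operation is monotone and fixes $\varnothing$ and $W$. At $t_{i,k}$, the operator $\op_k$ takes the disjunction and the other operator takes the conjunction. Put
\[
A_i=\{X\subseteq W: X(t_{i,0})=X(z_i)\}\quad(i=1,2),\qquad A_0=A_1\cap A_2 .
\]
All values of $\Box$ and $\Diamond$ lie in $A_0$, so these are subalgebras.

We claim that $A_1$ and $A_2$ are $\mathsf R_m$-algebras. For all $w$ and $X$ we have $(wX)(z_i)=X(z_i)$. Induction on $k\le m$ then gives
\begin{equation}\label{eq:flat}
(wX)(t_{i,k})=X(z_i)\qquad\text{if }X\in A_i\text{ and }|w|\geq k.\tag{$*$}
\end{equation}
Let $X\in A_i$ and $|w|\geq m$. Write $\Box w=w'\op$. As $\op X\in A_0$ and $|w'|\ge m$, \eqref{eq:flat} shows that $\Box wX$ has the constant value $X(z_j)$ on $W_j$, for both $j$. Moreover, $(wX)(t_{i,m})=X(z_i)$, and hence $(\Box wX)(\rho)=X(z_1)\vee X(z_2)$. Thus $\Box wX$ does not depend on $w$, which proves the claim.

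Now observe that $\op X\cap W_i$ depends only on $X\cap W_i$. If the latter is $\varnothing$ or $W_i$, it is left unchanged. If it is $\{t_{i,k}\}$, it becomes $\{t_{i,k+1}\}$ when $k<m$ and $\op=\op_{k+1}$, and $\varnothing$ otherwise. Since $|v|\geq m$ and $v\neq u$, it follows that
\[
X\cap W_i=\{t_{i,0}\}\quad\text{implies}\quad uX\cap W_i=\{t_{i,m}\}\ \text{ and }\ vX\cap W_i=\varnothing .
\]
Consider the valuation
\[
q=W_2,\quad p=\{t_{2,0}\},\quad r=\{t_{1,0}\},\quad x=u(q\wedge p),\quad y=v(\neg q\vee p).
\]
Here $p\in A_1$ and $r\in A_2$. Also $q,x,y\in A_0$, as $u$ and $v$ are non-empty. The value of $\phi$ is $W$. On $W_1\cup W_2$ we have
\[
x=\{t_{2,m}\},\quad u(\neg q\wedge r)=\{t_{1,m}\},\quad y=W_1,\quad v(q\vee r)=W_2 .
\]
Hence at $\rho$ the antecedent of $\psi$ is true and its consequent is false.

Suppose that $\theta(q,x,y)$ is a deductive interpolant. Evaluating $\phi\vdash_L\theta$ in $A_1$ shows that $\theta$ has value $W$. Evaluating $\theta\vdash_L\psi$ in $A_2$ then shows that $\psi$ has value $W$, a contradiction.
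\end{proof}

\begin{corollary}\label{cor:sets}
Let $\Sigma$ be a non-empty set of principles $(R_{u,v})$, each with $u\ne v$ and both words non-empty. Then $\LM+\Sigma$ and $\LMN+\Sigma$ have ULIP, but neither DIP nor AP.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:ulip}, and apply Theorem~\ref{thm:dip} to a principle of $\Sigma$ for which $\min(|u|,|v|)$ is least.
\end{proof}

For a single principle, the assumption on the words is exact.

\begin{corollary}\label{cor:dichotomy}
Let $u\neq v$, and let $L$ be $\LM+(R_{u,v})$ or $\LMN+(R_{u,v})$. Then $L$ has ULIP, and the following are equivalent: $L$ has SupAP; $L$ has AP; $L$ has DIP; $u$ or $v$ is empty.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:ulip}, Lemma~\ref{lem:APDIP} and Corollary~\ref{cor:sets}, it remains to prove SupAP when a word is empty. We use an algebraic form of the usual product construction, cf.\ \cite{Hansen,DvorkinAmalg}. Let $A_0$ be a common subalgebra of the $L$-algebras $A_1$ and $A_2$. Boolean algebras have superamalgamation, so we may regard $A_1$ and $A_2$ as Boolean subalgebras of a complete Boolean superamalgam $A$. If $u$ is empty, define on $A$
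\[
\Box x=\bigvee\{\Box a: a\in A_1\cup A_2,\ a\le x\}.
\]
This operation is monotone. It extends the given ones, since an inequality $a\le x$ between elements of the two different algebras passes through $A_0$. In particular, $\Box1=1$ if $\Box\top\in L$. For each $a$ in the join we have $\Box a\le\Box va\le\Box vx$, and hence $\Box x\le\Box vx$. So $A$ is an $L$-algebra. If $v$ is empty, argue dually with $\Box x=\bigwedge\{\Box a:a\in A_1\cup A_2,\ x\le a\}$.
\end{proof}

In particular, for distinct $k,n\geq1$, the logic $\LM+(\Box^kp\to\Box^np)$ always has ULIP, and it has DIP iff $\min(k,n)=1$. The lattice superamalgamation property of \cite{DvorkinAmalg} implies SupAP, so it does not characterize LIP in monotone logics.

\subsection{Beth definability}

\begin{theorem}\label{thm:beth}
No logic $L$ with
\[
\LM+(\Box\Box p\to\Box\Diamond p)\subseteq L\subseteq\LMN+(\Box\Box p\leftrightarrow\Box\Diamond p)
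\]
has the deductive Beth property. In particular, $\LM+(\Box\Box p\to\Box\Diamond p)$ is a decidable logic with ULIP that has none of DIP, AP and the deductive Beth property.
\end{theorem}
\begin{proof}
The second statement follows from the first, Remark~\ref{rem:dec} and Corollary~\ref{cor:sets}. For the first, take parameters $e,q_1,q_2,x,y$. Abbreviate $q_1\vee q_2$ by $q$, and put $\chi(\alpha,\beta)=e\vee(q_1\wedge\alpha)\vee(q_2\wedge\beta)$. Let $\delta(p)$ be the conjunction of
\begin{align*}
\delta_1(p)&=x\to\Box\chi(\bot,p),&
\delta_3(p)&=p\to q\wedge\Box\big(x\vee\Box\chi(p,\bot)\big),\\
\delta_2(p)&=\Diamond\chi(p,\top)\to y,&
\delta_4(p)&=q\wedge\Box\big(y\wedge\Diamond\chi(\top,p)\big)\to p.
\end{align*}

We first show that $\delta$ defines $p$ implicitly. Assume $\delta(p)\wedge\delta(p')$, and write $\chi$ for $\chi(p,p')$. From $\delta_1(p')$ and $\delta_2(p)$ we get, by monotonicity,
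\[
x\vee\Box\chi(p,\bot)\to\Box\chi\qquad\text{and}\qquad\Diamond\chi\to y\wedge\Diamond\chi(\top,p').
\]
By $(Mon)$, $\delta_3(p)$ and $\delta_4(p')$, these give $p\to q\wedge\Box\Box\chi$ and $q\wedge\Box\Diamond\chi\to p'$. The axiom yields $p\to p'$, and $p'\to p$ follows by symmetry.

To show that there is no explicit definition, let $W$ consist of ten elements $e_0,e_1,t_1,\dots,t_4,z_1,\dots,z_4$. We call $(t_i,z_i)$ the $i$-th pair. For $X\subseteq W$ and $a,b\in W$, define truth values by
\begin{align*}
f(X)=1&\iff 3X(e_1)+2X(z_3)+2X(z_4)+X(t_3)+X(t_4)\geq5,\\
g(X)=1&\iff X(e_1)+X(z_3)+X(z_4)\geq2,
\end{align*}
\[
h_X(a,b)=\big(X(e_1)\wedge X(a)\big)\vee\big(X(e_0)\wedge X(b)\big)\vee\big(X(a)\wedge X(b)\big).
\]
Let $(\Box X)(e_j)=X(e_j)$ for $j=0,1$, and define $\Box X$ on the pairs by the table
\[
\begin{array}{c|ccc}
 & i=1,2 & i=3 & i=4\\ \hline
t_i & f(X) & h_X(t_1,t_2) & h_X(t_2,t_1)\\
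z_i & g(X) & h_X(z_1,z_2) & h_X(z_2,z_1)
\end{array}
\]
This operation is monotone and fixes $W$. The functions $f$ and $g$ are majority votes with odd total weight, so they are self-dual. Checking the four values of $(X(e_0),X(e_1))$ shows that $\neg h_{W\setminus X}(a,b)=h_X(b,a)$. Hence $\Diamond X=\pi(\Box X)$, where $\pi$ exchanges the third and fourth pairs. Moreover, $\Box(\pi Y)=\Box Y$ for all $Y$, because $f$ and $g$ are symmetric in these pairs and no other entry refers to them. Therefore $\Box\Diamond X=\Box\Box X$, and the power set of $W$ is an $L$-algebra.

Let $A$ consist of the sets $X$ with $X(t_i)=X(z_i)$ for $i=1,2,3$. We claim that $A$ is closed under $\Box$. Let $X\in A$. The two entries of the table for $i=3$ are clearly equal. Since $X(t_3)=X(z_3)$, the sum defining $f(X)$ is
\[
3X(e_1)+3X(z_3)+2X(z_4)+X(t_4).
\]
It reaches $5$ iff at least two of $e_1,z_3,z_4$ are in $X$. So $f(X)=g(X)$, and the claim follows.

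Consider the valuation
\[
e=\{e_1\},\quad q_i=\{t_i,z_i\},\quad x=\{t_4\},\quad y=W\setminus\{z_4\},\quad p=\{t_1,t_2\}.
\]
Every set $\chi(\alpha,\beta)$ contains $e_1$ and omits $e_0$. On such a set, $\Box$ copies the first pair to the third and the second to the fourth. The operator $\Diamond$ copies the first pair to the fourth and the second to the third. We verify that each $\delta_j(p)$ has value $W$.
\begin{enumerate}
\item As $t_2\in\chi(\bot,p)$, we have $t_4\in\Box\chi(\bot,p)$.
\item As $z_1\notin\chi(p,\top)$, we have $z_4\notin\Diamond\chi(p,\top)$.
\item The set $Y=x\vee\Box\chi(p,\bot)$ contains $e_1$, $t_3$ and $t_4$. So $f(Y)=1$, and $t_1,t_2\in\Box Y$.
\item The set $Y'=y\wedge\Diamond\chi(\top,p)$ omits $z_3$ and $z_4$. So $g(Y')=0$, and $z_1,z_2\notin\Box Y'$.
\end{enumerate}
All parameters lie in the subalgebra $A$, while $p$ does not. Hence no formula $\theta$ in the parameters satisfies $\delta(p)\vdash_Lp\leftrightarrow\theta$.
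\end{proof}

\subsection{Uniform Lyndon interpolation in $\LED$}
Finally, we show that monotonicity cannot be omitted from Theorem~\ref{thm:converse}. We use the notation of Subsection~\ref{sec:ED}.

\begin{theorem}\label{thm:EDneg}
The logic $\LED$ does not have ULIP, although it has UIP and LIP.
\end{theorem}
\begin{proof}
UIP and LIP were proved in Theorem~\ref{thm:EDpos}. Iterating the axiom gives $\LED\vdash\Delta p\to\Box^np$ for all $n\geq1$. Suppose that $\theta$ is a uniform Lyndon interpolant of $\Delta p$ for the literal $\neg p$. Then $\lit(\theta)\subseteq\{p\}$, and $\Delta p\le\theta\le\Box^np$ in $F$ for all $n\geq1$. Fix $n$ greater than the depth of $\theta$.

By \eqref{eq:root}, no member of $P(\theta)$ is equivalent to $\Box^np$. Nor does any lie in $K_{\neg p}$. Indeed, \eqref{eq:root} would then make $\neg p$ equivalent to a formula whose only literal is $p$. This is impossible, as such formulas define monotone functions on the two-element algebra with $\Box$ the identity.

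Let $s$ be a point with $N=F$. It contains $\Delta p$, and hence $\theta$. Let $s'$ be the point with the same variables and with
\[
N=(F\setminus B_p)\cup\big((\{p\}\cup K_p)\setminus\{\Box^{n-1}p\}\big).
\]
It exists by Lemma~\ref{lem:points}, since $N$ contains every other block and contains no pair $a,\neg a$ from $B_p$. The point $s'$ contains all members of $K_p$ except $\Box^np$, and it agrees with $s$ on all cones other than $K_p$ and $K_{\neg p}$. So each member of $P(\theta)$ that is in $s$ is also in $s'$. Hence $\theta\in s'$ but $\Box^np\notin s'$, contradicting $\theta\le\Box^np$.
\end{proof}

\end{document}
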